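\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Ex}{\mathbf{E}}
\allowdisplaybreaks

\begin{document}
\title{On the Trade--off Between Encoder Memory and the Empirical Cumulant Generating Function of Code Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav bounded the empirical cumulant generating function (CGF) of the code lengths that an $s$--state lossless encoder assigns to the $\ell$--blocks of an individual sequence. His lower bound is the empirical R\'enyi entropy minus about $(2\log s)/\ell$. We strengthen it to a family of bounds involving several consecutive blocks, and we prove two matching coding theorems. First, suppose that the encoder may hold back at most $b$ bits at block boundaries, while its number of states is otherwise unrestricted. Then the new bound is tight within $O(\log(b\ell)/\ell)$ for every individual sequence. Second, suppose that the total number of states grows like $2^{\sigma\ell}$ and that the sequence is typical for a $\psi$--mixing source. Then, as $\ell\to\infty$, the least CGF with parameter $\lambda$ tends to
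\[
\sup_{k\ge1}\frac{h_\lambda+h_{\lambda/2}+\cdots+h_{\lambda/k}-\sigma}{k},
\]
where $h_\theta$ is the R\'enyi entropy rate of order $1/(1+\theta)$. The earlier bound gives $h_\lambda-2\sigma$. For sequences typical for memoryless sources, the formula extends to side information at both terminals.

\medskip\noindent
{\bf Index Terms:} Individual sequences, finite--state encoders, cumulant generating function, R\'enyi entropy, Kraft inequality, buffering.
\end{abstract}

\section{Introduction}

Ziv and Lempel \cite{ZL78} showed that lossless compression has fundamental limits even when the data follow no probabilistic model, provided that the encoder is a finite--state (FS) machine. Their criterion was the average code length. Campbell \cite{Campbell} had earlier studied the cumulant generating function (CGF) of the code length, which penalizes long codewords exponentially, and had shown that for a probabilistic source its minimum is governed by the R\'enyi entropy.

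Merhav \cite{M16} brought these two lines together. He divided an individual sequence into blocks of length $\ell$ and considered the empirical CGF of the number of bits emitted per block. By Theorem 1 of \cite{M16}, an $s$--state encoder cannot bring this quantity below the empirical R\'enyi entropy by more than about $(2\log s)/\ell$. He also pointed out a gap: the encoder that attains the R\'enyi entropy uses so many states that the bound is no longer informative for it. His variable--to--variable bounds \cite[Theorems 2 and 3]{M16} already match each other in their leading term, and we do not revisit them.

The related results known to us leave this gap open. Courtade and Verd\'u \cite{CV} and Sason and Verd\'u \cite{SV} gave non--asymptotic CGF bounds for a single block, with no state carried between blocks. Merhav \cite{M26} recently sharpened the Kraft inequality for FS encoders and improved the lower bounds on the average length. Applied to the CGF through Jensen's inequality, these give at most a Shannon entropy. The classical work on buffer overflow \cite{Jelinek,Humblet} also involves R\'enyi entropies, but there the buffer drains at a fixed rate and the criterion is the overflow probability.

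The difficulty is that states can be used to postpone output. An encoder can hold back part of an unusually long codeword and release it later, which lowers the CGF without changing the average length. A single--block argument credits the encoder with the postponed bits and never charges for them. We therefore follow the encoder through $k$ consecutive blocks and use the fact that it cannot foresee its input. This leads to three results.
\begin{enumerate}
\item A lower bound for every sequence, every information lossless FS encoder and every $k$ (Theorem 1). Its case $k=1$ already implies \cite[Theorem 1]{M16} for all sufficiently long sequences.
\item An encoder that meets this bound within $O(\log(b\ell)/\ell)$ for every sequence, when the constrained resource is the number $b$ of bits held back at block boundaries (Theorem 2).
\item The exact asymptotic optimum when the constrained resource is the total number of states, $2^{\sigma\ell}$, for sequences typical for a mixing source (Theorem 3). For a memoryless source that is not uniform on its support, and for every $\sigma>0$, this optimum strictly exceeds both the bound of \cite{M16} and the Shannon entropy.
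\end{enumerate}

One ingredient has a precedent outside source coding. Lee and Jindal \cite[Section III-B]{LJ} solved a relaxed problem of scheduling one packet over $k$ independent fading slots at exponential cost. Their solution involves moments of orders $1,1/2,\ldots,1/k$, and it spreads each fluctuation evenly over the remaining slots. Similar rules arise in consumption smoothing with exponential utility \cite{Caballero}. We use this rule inside each window of $k$ blocks. What has to be added here is a converse for arbitrary encoders and sequences, and an encoder that serves all overlapping windows at once.

Section 2 defines the model and proves Theorems 1--3. Section 3 treats side information, and Section 4 concludes.

\section{Problem Formulation and Main Results}

Logarithms are to the base 2, $[t]_+=\max\{t,0\}$, and $\lambda>0$ is fixed. Let $\bx=(x_1,x_2,\ldots)$ be a sequence over an alphabet $\calX$ of finite size $\alpha\ge2$. An FS encoder $E$ starts in a state $z_1$ and operates by
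\[
y_i=f(z_i,x_i),\qquad z_{i+1}=g(z_i,x_i),
\]
where each $y_i$ is a binary word, possibly empty. When a string $a$ is read from state $z$, we write $f(z,a)$ for the concatenated output, $L(z,a)$ for its length, and $g(z,a)$ for the final state. The encoder is {\it information lossless} (IL) if, for every $z$, the map $a\mapsto(f(z,a),g(z,a))$ is one--to--one on strings of each length. This is the definition of \cite{ZL78}, on which the proofs of \cite{M16} rest. Let $\calE(s)$ be the class of IL encoders with at most $s$ states.

Put $\calW=\calX^\ell$. We always take $n=N\ell$ and divide $x^n$ into blocks $x[1],\ldots,x[N]\in\calW$. If $L_t$ is the number of bits emitted while $x[t]$ is read, the empirical CGF is
\begin{equation}
\Lambda_E^\ell(x^n)=\frac1{\lambda\ell}\log\left[\frac1N\sum_{t=1}^N2^{\lambda L_t}\right]\ge0 .
\end{equation}
For $\theta>0$, let $H_\theta(P)=\frac{1+\theta}{\theta}\log\sum_aP(a)^{1/(1+\theta)}$. With $\hat P$ denoting the empirical distribution of the blocks, Theorem 1 of \cite{M16} states that every $E\in\calE(s)$ satisfies
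\begin{equation}\label{old}
\Lambda_E^\ell(x^n)\ge\frac{H_\lambda(\hat P)-\gamma(s,\ell)}{\ell},\qquad
\gamma(s,\ell)=2\log s+\log\left[1+\log\left(1+\frac{\alpha^\ell}{s^2}\right)\right].
\end{equation}

It is useful to measure postponed output separately from the rest of the memory. Call a state a {\it boundary state} if it is reachable from $z_1$ by a whole number of blocks, possibly zero. We say that $E$ has {\it backlog at most} $b\ge0$ if, for every boundary state $z$ and every $k$, at most $2^b$ members of $\calW^k$ share the same output $f(z,\cdot)$. Every $E\in\calE(s)$ has backlog at most $\log s$, since inputs with the same output must lead to different states.

\subsection{A Sequential R\'enyi Entropy}

Let $P$ be a distribution of $(V,W^k)=(V,W_1,\ldots,W_k)$, where $W_j\in\calW$ and $V$ takes finitely many values. In the application, $V$ is the past and $W^k$ consists of the next $k$ blocks. For another distribution $Q$ on the same set, put
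\[
\Delta(Q\|P)=\frac1\lambda\sum_{j=1}^kD(Q_{VW^j}\|P_{VW^j}).
\]
With $H_Q$ denoting Shannon entropy under $Q$, define
\begin{equation}\label{J}
J(P)=\max_Q\,[H_Q(W^k|V)-\Delta(Q\|P)],\qquad
J'(P)=\max_Q\,[H_Q(W^k)-\Delta(Q\|P)].
\end{equation}
The $j$--th divergence involves only the data available when block $j$ is encoded. This is how causality enters.

The quantity $J(P)$ can be computed by a backward recursion. Write $\pi_j=(v,w^j)$ and $\pi_0=v$. On prefixes of positive probability, set $G_k\equiv0$ and, for $j=k,\ldots,1$,
\begin{equation}\label{rec}
G_{j-1}(\pi_{j-1})=\frac{i+\lambda}{\lambda}\log\sum_{w_j}\left[P(w_j|\pi_{j-1})^i\,2^{\lambda G_j(\pi_j)}\right]^{1/(i+\lambda)},\qquad i=k-j+1 .
\end{equation}

\begin{lemma}
(a) $J(P)=\frac k\lambda\log\sum_vP(v)2^{\lambda G_0(v)/k}$.

(b) There are real--valued functions $l_j(v,w^j)$, $1\le j\le k$, such that $\Ex_P2^{\lambda l_j}=2^{\lambda J(P)/k}$ for every $j$, and $\sum_{w^k}2^{-(l_1+\cdots+l_k)}\le2$ for every $v$.

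(c) For $k=1$,
\[
J'(P)=H_\lambda(P_{W_1}),\qquad J(P)=\frac1\lambda\log\sum_v\Big[\sum_wP(v,w)^{1/(1+\lambda)}\Big]^{1+\lambda}.
\]
\end{lemma}

Part (c) is the familiar variational description of the R\'enyi entropy and of Arimoto's conditional R\'enyi entropy \cite{Arimoto,Arikan}. The lemma holds, of course, with any $\theta>0$ in place of $\lambda$.

\medskip\noindent{\it Proof.}
Let $G$ be the right--hand side in (a). By (\ref{rec}), the formulas
\[
Q^*(v)=P(v)2^{\lambda[G_0(v)-G]/k},\qquad
Q^*(w_j|\pi_{j-1})=\left[P(w_j|\pi_{j-1})^i\,2^{\lambda(G_j-G_{j-1})}\right]^{1/(i+\lambda)}
\]
define a distribution with the same support as $P$. The second formula is equivalent to
\begin{equation}\label{tele}
\frac{k-j+1}{\lambda}\log\frac{Q^*(w_j|\pi_{j-1})}{P(w_j|\pi_{j-1})}=G_j-G_{j-1}-\log Q^*(w_j|\pi_{j-1}).
\end{equation}
For $P(\pi_j)>0$, put
\[
l_j(\pi_j)=\frac Gk+\frac1\lambda\log\frac{Q^*(\pi_j)}{P(\pi_j)} .
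\]
Then $\Ex_P2^{\lambda l_j}=2^{\lambda G/k}$. In $\sum_jl_j$, the likelihood ratio of $v$ occurs $k$ times and the conditional likelihood ratio of $w_j$ occurs $k-j+1$ times. Hence (\ref{tele}) telescopes, and on the support of $P$,
\begin{equation}\label{sum}
\sum_{j=1}^kl_j(\pi_j)=-\log Q^*(w^k|v).
\end{equation}
Only distributions $Q\ll P$ matter in (\ref{J}). For these, two applications of the nonnegativity of divergence give
\[
H_Q(W^k|V)\le\sum_j\Ex_Ql_j\le G+\Delta(Q\|P),
\]
with equalities at $Q=Q^*$. This proves (a).

For (b), set $l_j(\pi_j)=M$ whenever $P(\pi_j)=0$. By (\ref{sum}), the support of $P$ contributes at most 1 to the sum in (b), and the other terms vanish as $M\to\infty$. In (c), the formula for $J$ is a case of (a). The formula for $J'$ is (a) with constant $V$, because the least value of $D(Q_{VW_1}\|P_{VW_1})$ for a given $Q_{W_1}$ is $D(Q_{W_1}\|P_{W_1})$. $\Box$

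\subsection{A Multi--Block Lower Bound for Individual Sequences}

Extend $x[1],\ldots,x[N]$ periodically in both directions. Let $T$ be uniform on $\{1,\ldots,N\}$, and put $W_j=x[T+j]$ and $V=(W_{1-m},\ldots,W_0)$. The law of $(V,W^k)$ is denoted by $\hat P_{k,m}$. It is the cyclic empirical distribution of $m+k$ consecutive blocks, and it depends on $x^n$ alone. For $c\ge1$, let
\[
\kappa_k(c)=\log\left[c\log\left(1+\frac{\alpha^{k\ell}}{c}\right)\right].
\]

\begin{theorem}
Let $E\in\calE(s)$ have backlog at most $b$; the value $b=\log s$ is always permissible. For every $x^n$ and all positive integers $k$ and $m$,
\begin{equation}\label{new}
\Lambda_E^\ell(x^n)\ge\frac{\max\left\{J(\hat P_{k,m})-\kappa_k(2^b),\ J'(\hat P_{k,m})-\kappa_k(s2^b)\right\}}{k\ell}-\frac{\log(1+\eta)}{\lambda\ell},
\end{equation}
where
\[
\eta=(2\alpha^{k\ell})^\lambda\left(\sqrt{\frac{k\log s}{m}}+\frac{m+k}{N}\right).
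\]
\end{theorem}

The term $\eta$ vanishes when $n\to\infty$ and then $m\to\infty$. To recover (\ref{old}), take $k=1$, $b=\log s$ and $m=\lceil\sqrt N\rceil$. By Lemma 1(c), the second entry of the maximum is $H_\lambda(\hat P)-\kappa_1(s^2)$. Since $\kappa_1(s^2)<\gamma(s,\ell)$ and $\eta\to0$, the bound (\ref{new}) is strictly larger than (\ref{old}) once $n$ exceeds a threshold depending only on $s,\ell,\alpha,\lambda$. The main gain, however, comes from the first entry and from $k>1$. Indeed,
\begin{equation}\label{kappa}
\kappa_k(2^b)\le b+\log(1+k\ell\log\alpha)\le b+k\log(1+\ell\log\alpha),
\end{equation}
so the encoder is credited with its backlog only once in $k$ blocks.

The proof uses a slightly sharpened form of the packing argument in \cite[Lemma 2]{ZL78}. For $c=1$, see also \cite{CV}.

\begin{lemma}
Let $L$ be a nonnegative integer--valued function on a set of $M\ge2$ elements, and let $c\ge1$. If $L$ takes each value $i<\lceil\log M\rceil$ at most $c2^i$ times, then $\sum_a2^{-L(a)}\le c\log(1+M/c)$.
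\end{lemma}

\noindent{\it Proof.}
Write $\log(1+M/c)=p+\delta$, with $p$ an integer and $0\le\delta<1$. Then $0\le p\le\lceil\log M\rceil$, and
\[
\sum_a2^{-L(a)}\le M2^{-p}+\sum_{i=0}^{p-1}c2^i(2^{-i}-2^{-p})=c(p-1+2^\delta)\le c(p+\delta).\qquad\Box
\]

\noindent{\it Proof of Theorem 1.}
Under the empirical distribution, the state may be correlated with future blocks. We first show that this correlation is weak once enough of the past is given, and then we average the state out.

{\it Step 1: Decoupling the state from the future.}
Let $\zeta_t$ be the state at the beginning of block $t$, $1\le t\le N$. Extend $\zeta_t$ and $L_t$ periodically, and put $Z_j=\zeta_{T+j}$. The process $(Z_j,W_j)$ is stationary. With $p=\lfloor m/k\rfloor+1>m/k$, the chain rule gives
\[
\sum_{i=0}^{p-1}I(Z_1;W_{ik+1}^{ik+k}\,|\,W_1^{ik})=I(Z_1;W_1^{pk})\le\log s .
\]
Choose the index $i$ of the smallest term, and put $m'=ik\le m$, $Z=Z_{1-m'}$ and $V'=W_{1-m'}^0$. Thus $V'$ is a suffix of $V$, possibly empty. By stationarity, $I(Z;W^k|V')\le(k\log s)/m$.

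Let $\tilde Z$ have the same conditional law given $V'$ as $Z$, but be conditionally independent of $W^k$ given $V'$. By Pinsker's inequality, the total variation distance between the laws of $(Z,V',W^k)$ and $(\tilde Z,V',W^k)$ is at most $\sqrt{(k\log s)/m}$.

{\it Step 2: Lengths that do not depend on the state.}
Put $\bar L=\lceil k\ell\log\alpha\rceil$. For $v$ of positive probability, with suffix $v'$, define
\begin{align*}
F_j(z,v',w^j)&=\min\left\{\bar L,\ L\big(g(z,v'w^{j-1}),w_j\big)\right\},\\
l_j(v,w^j)&=\sum_z\Pr\{Z=z|V'=v'\}\,F_j(z,v',w^j).
\end{align*}
We have $F_j(Z,V',W^j)\le L_{T+j}$ unless the indices $T+1-m',\ldots,T+j$ wrap around from block $N$ to block 1. That event has probability at most $(m+k)/N$. Moreover, $0\le2^{\lambda F_j}\le(2\alpha^{k\ell})^\lambda$. Writing $\Lambda=\Lambda_E^\ell(x^n)\ge0$, we obtain from Jensen's inequality and Step 1 that
\begin{equation}\label{mom}
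\Ex\,2^{\lambda l_j(V,W^j)}\le\Ex\,2^{\lambda F_j(\tilde Z,V',W^j)}\le2^{\lambda\ell\Lambda}+\eta\le(1+\eta)2^{\lambda\ell\Lambda}.
\end{equation}

{\it Step 3: Losslessness.}
For a boundary state $z$,
\[
\sum_{j=1}^kF_j(z,v',w^j)\ge\min\{\bar L,L(g(z,v'),w^k)\}\ge\min\{\bar L,\min_{z'}L(z',w^k)\},
\]
where $z'$ ranges over the boundary states. As a function of $w^k$, the middle expression takes each value $i<\bar L$ at most $2^b2^i$ times, and the last expression does so at most $s2^b2^i$ times. By Lemma 2, their Kraft sums are at most $2^{\kappa_k(2^b)}$ and $2^{\kappa_k(s2^b)}$, respectively.

The mean of a function whose Kraft sum is at most $2^\kappa$ is at least the entropy minus $\kappa$. Let $Q\ll\hat P_{k,m}$. Apply this fact to the middle expression under $Q(\cdot|v)$, for each $z$ and $v$, and average. Apply it also to the last expression under $Q_{W^k}$. The result is
\begin{equation}\label{ent}
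\sum_{j=1}^k\Ex_Ql_j\ge\max\left\{H_Q(W^k|V)-\kappa_k(2^b),\ H_Q(W^k)-\kappa_k(s2^b)\right\}.
\end{equation}

{\it Step 4: Change of measure.}
We use the inequality $\Ex_Q\phi\le\log\Ex_P2^\phi+D(Q\|P)$. Since $l_j$ depends only on $(V,W^j)$, it may be applied to $\phi=\lambda l_j$ with the marginals of these variables. Summing over $j$ and using (\ref{mom}),
\[
\sum_{j=1}^k\Ex_Ql_j\le k\ell\Lambda+\frac k\lambda\log(1+\eta)+\Delta(Q\|\hat P_{k,m}).
\]
Combining this with (\ref{ent}) and maximizing over $Q$ gives (\ref{new}). $\Box$

\subsection{Achievability Under a Backlog Constraint}

For integers $m\ge1$ and $b\ge2$, define
\[
R_{m,b}^\ell(x^n)=\max_{1\le k\le b}\frac{[J(\hat P_{k,m})-b]_+}{k\ell}.
\]

\begin{theorem}
For every $x^n$ and all integers $m\ge1$ and $b\ge2$, there is an IL encoder $E$, with backlog at most $b$ and at most $2^b\alpha^{(m+b)\ell}$ states, such that
\[
\Lambda_E^\ell(x^n)\le R_{m,b}^\ell(x^n)+\frac{6+(2/\lambda)\log b}{\ell}.
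\]
\end{theorem}

The encoder depends on the empirical statistics of $x^n$, but the bound on its size does not depend on $n$. We may therefore take limits in the order used in \cite{ZL78}. Let
\[
\rho_b^\ell(\bx)=\lim_{s\to\infty}\limsup_{n\to\infty}\min_E\Lambda_E^\ell(x^n),\qquad
R_b^\ell(\bx)=\inf_m\limsup_{n\to\infty}R_{m,b}^\ell(x^n),
\]
where the minimum is over the members of $\calE(s)$ with backlog at most $b$. Then {\it every} infinite sequence satisfies
\begin{equation}\label{sandwich}
-\frac{\log(1+\ell\log\alpha)}{\ell}\le\rho_b^\ell(\bx)-R_b^\ell(\bx)\le\frac{6+(2/\lambda)\log b}{\ell}.
\end{equation}
The right inequality follows from Theorem 2. For the left one, use Theorem 1 for each $k\le b$, together with (\ref{kappa}) and $\Lambda_E^\ell\ge0$, and let $n\to\infty$ and then $m\to\infty$ with $s$ fixed.

In the proof, we assign to each block a number of output bits that suffices for every window containing it. We then realize these numbers by means of a sub--invariant vector, a device that appears in \cite{M26} on the converse side.

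\medskip\noindent{\it Proof.}
Put $r=\ell R_{m,b}^\ell(x^n)\ge0$. For each $k\le b$, take the functions of Lemma 1(b) for $\hat P_{k,m}$ and subtract $(b-1)/k$ from each. The resulting functions $l_{k,j}$, of $m+j$ blocks, satisfy
\begin{equation}\label{lkj}
\sum_{w^k}2^{-\sum_jl_{k,j}(v,w^j)}\le2^b\quad\mbox{for all }v,\qquad
\Ex\,2^{\lambda l_{k,j}(V,W^j)}\le2^{\lambda(r+1)}.
\end{equation}

A {\it context} is a string $\omega$ of $m+b-1$ blocks. After a further block $w$, the new context $\omega*w$ consists of the last $m+b-1$ blocks of $\omega w$. Define
\[
\mu(\omega,w)=3+\Big\lceil\max_{1\le j\le k\le b}[l_{k,j}]_+\Big\rceil,
\]
where $l_{k,j}$ is evaluated at the last $m+j$ blocks of $\omega w$. Let $\mu(\omega,w^k)$ be the sum of these numbers along $w_1,\ldots,w_k$, with the context updated after each block, and put $S_k(\omega)=\sum_{w^k}2^{-\mu(\omega,w^k)}$.

By (\ref{lkj}), $S_k(\omega)\le2^{b-3k}$ for all $\omega$ and all $k\le b$. For general $k$, cut the string into $\lceil k/b\rceil$ pieces of at most $b$ blocks each. This gives
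\[
S_k(\omega)\le2^{b\lceil k/b\rceil-3k}\le2^{b-1-2k}.
\]
Therefore, $\Phi(\omega)=1+\sum_{k\ge1}S_k(\omega)$ satisfies
\[
1\le\Phi(\omega)\le1+\frac{2^{b-1}}3\le2^{b-1},\qquad
\Phi(\omega)=1+\sum_w2^{-\mu(\omega,w)}\Phi(\omega*w).
\]
Set
\[
\beta(\omega)=b-1-\lceil\log\Phi(\omega)\rceil,\qquad
A(\omega,w)=\mu(\omega,w)+1+\beta(\omega*w)-\beta(\omega).
\]
Then $0\le\beta(\omega)\le b-1$ and
\[
\sum_w2^{-A(\omega,w)}\le\sum_w2^{-\mu(\omega,w)}\frac{\Phi(\omega*w)}{\Phi(\omega)}<1 .
\]
Thus the integers $A(\omega,w)$ are positive, and for each $\omega$ they are the lengths of a prefix code on $\calW$.

The state of the encoder consists of the context $\omega$, the unfinished block, and a first--in first--out queue of exactly $\beta(\omega)$ bits. There are at most $2^b\alpha^{(m+b)\ell}$ such states. When a block $w$ is completed, its codeword is appended to the queue and the oldest $\mu(\omega,w)+1$ bits are emitted. This leaves $\beta(\omega*w)$ bits, as required. The initial context is the one that precedes $x[1]$ in the periodic extension, and the initial queue consists of zeros.

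From any starting state, the following concatenations agree:
\begin{equation}\label{queue}
(\mbox{initial queue})(\mbox{codewords})=(\mbox{output})(\mbox{final queue}).
\end{equation}
Hence the starting state, the output and the final queue determine all completed blocks. The unfinished block is part of the final state, so the encoder is IL. The final queue has fewer than $2^b$ possible values, so the backlog is at most $b$.

Finally, $L_t\le5+\max_{j,k}[l_{k,j}]_+$. Bounding the exponential of the maximum by a sum and using (\ref{lkj}),
\[
\frac1N\sum_{t=1}^N2^{\lambda L_t}\le2^{5\lambda}\left[1+\frac{b(b+1)}2\,2^{\lambda(r+1)}\right]\le b^2\,2^{\lambda(r+6)},
\]
which is the assertion. $\Box$

\subsection{The Exact Trade--off With the Number of States}

We now count all the states, as is done in \cite{M16}. Let $P$ be a stationary source for which there are an integer $\tau\ge0$ and a constant $C\ge1$ such that, for all finite strings $a$ and $a'$,
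\begin{equation}\label{mix}
C^{-1}P(a)P(a')\le\sum_{\xi\in\calX^\tau}P(a\xi a')\le CP(a)P(a').
\end{equation}
This holds for every $\psi$--mixing source. In particular, it holds for memoryless sources, and for Markov and hidden Markov sources whose underlying finite chain is irreducible and aperiodic. Call $\bx$ {\it typical} for $P$ if each string $a$ has limiting frequency $P(a)$ along every arithmetic progression of starting positions. By the ergodic theorem, almost every realization of a $\psi$--mixing source is typical.

Let $P_p$ be the law of $p$ consecutive letters. By (\ref{mix}), the sums $\Sigma_p=\sum_aP_p(a)^{1/(1+\theta)}$ satisfy $\Sigma_{p+\tau+p'}\le C\alpha^\tau\Sigma_p\Sigma_{p'}$. So $\log(C\alpha^\tau\Sigma_{p-\tau})$ is subadditive in $p>\tau$, and the R\'enyi entropy rate
\[
h_\theta=\lim_{p\to\infty}H_\theta(P_p)/p
\]
exists. It is nondecreasing in $\theta$.

\begin{theorem}
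Let $\bx$ be typical for a stationary source satisfying (\ref{mix}). Let $s_\ell\to\infty$ with $(\log s_\ell)/\ell\to\sigma\in[0,\infty)$. Then
\begin{equation}\label{main}
\lim_{\ell\to\infty}\limsup_{n\to\infty}\min_{E\in\calE(s_\ell)}\Lambda_E^\ell(x^n)=R(\sigma),\qquad
R(\sigma)=\sup_{k\ge1}\frac1k\left[\sum_{j=1}^kh_{\lambda/j}-\sigma\right].
\end{equation}
\end{theorem}

Since $h_{\lambda/j}$ is nonincreasing in $j$, the result can also be read as a water--filling formula. A CGF of at most $R$ is asymptotically attainable if and only if
\begin{equation}\label{water}
\sigma\ge\sum_{j=1}^\infty[h_{\lambda/j}-R]_+ .
\end{equation}
In the same limit, (\ref{old}) gives $h_\lambda-2\sigma$, which is strictly below $R(\sigma)$ for every $\sigma>0$.

Consider a memoryless source with Shannon entropy $H$, and suppose that $\nu=\frac12\lambda(\ln2)\mathrm{Var}[\log P(X)]$ is positive. A Taylor expansion gives $h_{\lambda/j}=H+\nu/j+O(j^{-2})$, and hence $\sum_{j\le k}(h_{\lambda/j}-H)=\nu\ln k+O(1)$. This sum diverges, so $R(\sigma)>H$ for every finite $\sigma$. Maximizing $(\nu\ln k+O(1)-\sigma)/k$ over $k$ shows that
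\[
R(\sigma)-H=\Theta(e^{-\sigma/\nu})\qquad\mbox{as }\sigma\to\infty .
\]
As an example, take a binary source with $P(1)=0.1$, and let $\lambda=1$ and $\sigma=1/4$. The supremum in (\ref{main}) is attained at $k=4$ and is about $0.531$. By comparison, (\ref{old}) gives $0.178$, the Shannon entropy is $0.469$, and Campbell's code achieves $0.678$.

\medskip\noindent{\it Proof of the converse part.}
Fix $k$, $m$ and $\ell>\tau$, and let $P$ also denote the law of $(V,W^k)$ under the source. By typicality, $\hat P_{k,m}\to P$ as $n\to\infty$. Put $\theta_i=\lambda/(k-i+1)$. By Lemma 1(c), there is a distribution $Q_i$ on $\calX^{\ell-\tau}$ with
\[
H(Q_i)-D(Q_i\|P_{\ell-\tau})/\theta_i=H_{\theta_i}(P_{\ell-\tau}).
\]

Construct $Q$ as follows. Draw $V$ from $P$. For $i=1,\ldots,k$, draw the last $\ell-\tau$ letters of $W_i$ from $Q_i$, independently of $(V,W^{i-1})$. Then draw the first $\tau$ letters of $W_i$ from their conditional law under $P$, given $(V,W^{i-1})$ and those last letters. By the left inequality in (\ref{mix}), this is well defined and $Q\ll P$. The same inequality shows that the conditional divergence of $W_i$ given $(V,W^{i-1})$ is at most $D(Q_i\|P_{\ell-\tau})+\log C$.

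By the chain rule, this conditional divergence has weight $(k-i+1)/\lambda=1/\theta_i$ in $\Delta(Q\|P)$. Also, $H_Q(W^k|V)\ge\sum_iH(Q_i)$. Since $\Delta(Q\|\hat P_{k,m})\to\Delta(Q\|P)$, we obtain
\[
\liminf_{n\to\infty}J(\hat P_{k,m})\ge\sum_{j=1}^kH_{\lambda/j}(P_{\ell-\tau})-\frac{k(k+1)}{2\lambda}\log C .
\]
The right--hand side does not depend on $m$. Apply Theorem 1 with $b=\log s_\ell$, use (\ref{kappa}), and let $n$, $m$ and $\ell$ tend to infinity, in this order. The resulting lower bound is $k^{-1}[\sum_{j\le k}h_{\lambda/j}-\sigma]$, and $k$ is arbitrary.

\medskip\noindent{\it Proof of the direct part.}
The encoder is a short block code followed by a queue. Fix $\epsilon>0$ and an integer $K\ge2$. Expectations below refer to the source $P$.

{\it Step 1: The block code.}
Divide the input into sub--blocks of length $d>\tau$, without regard to the $\ell$--blocks. On $\calX^{d-\tau}$, let $\bar Q$ be the equal mixture of the uniform distribution and the $K$ distributions proportional to $P_{d-\tau}^{1/(1+\theta)}$, where $\theta=\lambda,\lambda/2,\ldots,\lambda/K$. Encode the sub--block $\xi a$, with $\xi\in\calX^\tau$, by a prefix code of length $l(\xi a)=\lceil-\log(\alpha^{-\tau}\bar Q(a))\rceil$. For each of these $K$ values of $\theta$, the right inequality in (\ref{mix}) gives
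\[
\Ex[2^{\theta l}\,|\,\mbox{earlier sub--blocks}]\le C\,[2(K+1)\alpha^\tau]^\theta\,2^{\theta H_\theta(P_{d-\tau})}\le2^{\theta d(h_\theta+\epsilon)},
\]
provided that $d$ is large enough. Fix such a $d$; it does not depend on $\ell$.

Let $A_t$ be the total code length of the sub--blocks that end in block $t$. There are at most $\ell/d+1$ of them. With $\bar A_j=(\ell+d)(h_{\lambda/j}+\epsilon)$, repeated conditioning yields
\begin{equation}\label{arr}
\Ex\left[2^{(\lambda/j)(A_t-\bar A_j)}\,\Big|\,A_1,\ldots,A_{t-1}\right]\le1,\qquad1\le j\le K .
\end{equation}

If $\sigma=0$, emit every codeword immediately. This needs at most $\alpha^d$ states, which is at most $s_\ell$ for large $\ell$. Here $L_t=A_t$, so typicality and (\ref{arr}) bound the limiting CGF by $h_\lambda+\epsilon=R(0)+\epsilon$. From now on, assume that $\sigma>0$.

{\it Step 2: Output quotas.}
Let $b\ge0$ be an integer, to be chosen below, and put
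\[
r=\max_{1\le k\le K}\frac1k\Big[\sum_{j=1}^k\bar A_j-b\Big]_+ .
\]
For a window of blocks $t_0+1,\ldots,t_0+k$, with $t_0\ge0$ and $k\le K$, define
\[
q(t_0,k,j)=r+\sum_{i=1}^j\frac{A_{t_0+i}-\bar A_{k-i+1}}{k-i+1},\qquad1\le j\le k .
\]
This divides the excess of each block equally among that block and the later blocks of the window. Summation over $j$ gives the first of the following inequalities, and repeated use of (\ref{arr}) gives the second:
\begin{equation}\label{q}
\sum_{j=1}^kq(t_0,k,j)\ge\sum_{i=1}^kA_{t_0+i}-b,\qquad\Ex\,2^{\lambda q(t_0,k,j)}\le2^{\lambda r}.
\end{equation}
The quota of block $t$ is
\[
\mu_t=\left\lceil\frac bK+\max_{1\le j\le k\le K,\ j\le t}[q(t-j,k,j)]_+\right\rceil .
\]
Since $r\ge0$ and $1+K(K+1)/2\le K^2$,
\begin{equation}\label{mumom}
\Ex\,2^{\lambda\mu_t}\le K^2\,2^{\lambda(r+b/K+1)}.
\end{equation}

By (\ref{q}), the sum of $A_i-\mu_i$ over a window of $k\le K$ blocks is at most $b-kb/K$, which is zero for $k=K$. Every window is a union of windows of length $K$ and at most one shorter window. Hence, for every input,
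\begin{equation}\label{win}
\sum_{i=t_0+1}^t(A_i-\mu_i)\le b\qquad\mbox{for all }0\le t_0\le t .
\end{equation}

{\it Step 3: The encoder.}
Codewords are appended to a first--in first--out queue, which is initially empty. Whenever the queue exceeds $b$ bits, its oldest bits are emitted until $b$ remain. At the end of block $t$, further bits are emitted until the queue is empty or the output of the block has reached $\mu_t$.

Let $B_t$ be the queue length after block $t$, with $B_0=0$. We claim that $L_t\le\mu_t$ and
\[
B_t=\max_{0\le t_0\le t}\ \sum_{i=t_0+1}^t(A_i-\mu_i).
\]
Assume that this formula holds for $B_{t-1}$. Then (\ref{win}) gives $B_{t-1}+A_t-\mu_t\le b$. The output forced by overflow during block $t$ is $[B_{t-1}+A_t-b]_+$, and it is therefore at most $\mu_t$. Consequently, $L_t=\min\{\mu_t,B_{t-1}+A_t\}$ and $B_t=[B_{t-1}+A_t-\mu_t]_+$. The claim follows by induction.

The state consists of the queue, the unfinished sub--block, and $K+2$ counters. These hold the position within the block, the numbers of bits appended and emitted so far in the block, and $A_{t-1},\ldots,A_{t-K+1}$, with a blank for a nonpositive index. Each counter has $O(\ell)$ values. So there are at most $c\,\ell^{K+2}2^b$ states, with $c$ independent of $\ell$ and $b$. Identity (\ref{queue}) holds for this encoder too, and shows that it is IL. For large $\ell$, choose
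\[
b=\left\lfloor\log\frac{s_\ell}{c\,\ell^{K+2}}\right\rfloor .
\]
Then $E\in\calE(s_\ell)$ and $b/\ell\to\sigma$.

{\it Step 4: Performance on $\bx$.}
For all but finitely many $t$, the quota $\mu_t$ is a fixed function of $t$ modulo $d$ and of the last $K\ell+d$ letters. By typicality, the empirical average of $2^{\lambda\mu_t}$ along each residue class converges to its expectation. From $L_t\le\mu_t$ and (\ref{mumom}),
\[
\limsup_{n\to\infty}\Lambda_E^\ell(x^n)\le\frac{r+b/K+1+(2/\lambda)\log K}{\ell}.
\]
Letting $k\to\infty$ in (\ref{main}) shows that $R(\sigma)\ge0$. Thus, as $\ell\to\infty$, the limit of the right--hand side is at most $R(\sigma)+\epsilon+\sigma/K$. Since $\epsilon$ and $K$ are arbitrary, the theorem follows. $\Box$

\section{Extension to Coding with Side Information}

Following \cite[Section 3]{M16}, let a sequence $u_1,u_2,\ldots$ over a finite alphabet be available at both terminals, and let $f$ and $g$ depend on $(z_i,x_i,u_i)$. The encoder is IL if the starting state, the concatenated output, the final state and $u^n$ determine $x^n$. Let $\calE'(s)$ be the class of such encoders with at most $s$ states, and define $\Lambda_E^\ell(x^n|u^n)$ from the lengths $L_t$ as before. For a joint distribution $P_{XU}$, Arimoto's conditional R\'enyi entropy is
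\[
h_\theta(X|U)=\frac1\theta\log\sum_u\Big[\sum_xP_{XU}(x,u)^{1/(1+\theta)}\Big]^{1+\theta}.
\]

\begin{theorem}
Let the sequence of pairs $(x_i,u_i)$ be typical for a memoryless source $P_{XU}$. Let $s_\ell\to\infty$ with $(\log s_\ell)/\ell\to\sigma\in[0,\infty)$. Then
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\min_{E\in\calE'(s_\ell)}\Lambda_E^\ell(x^n|u^n)=\sup_{k\ge1}\frac1k\left[\sum_{j=1}^kh_{\lambda/j}(X|U)-\sigma\right].
\]
\end{theorem}

In this limit, the fixed--to--variable bound of \cite[Section 3]{M16} gives $h_\lambda(X|U)-2\sigma$.

\medskip\noindent{\it Proof.}
For the converse, repeat the proof of Theorem 1 with the pairs $(W_j,U_j)$ as blocks, where $U_j$ is the block of side information accompanying $W_j$. Keep $\bar L=\lceil k\ell\log\alpha\rceil$. Steps 1, 2 and 4 make no use of losslessness and are unchanged. In Step 3, fix the value of $U^k$ as well. Each output then arises from at most $s$ values of $w^k$, so the right--hand side of (\ref{ent}) can be replaced by $H_Q(W^k|U^k,V)-\kappa_k(s)$. Hence, for every pair of sequences and every $Q$,
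\[
k\ell\,\Lambda_E^\ell(x^n|u^n)\ge H_Q(W^k|U^k,V)-\Delta(Q\|\hat P_{k,m})-\kappa_k(s)-\frac k\lambda\log(1+\eta).
\]

Under $Q$, let $V$ follow the source, and let the pairs $(W_i,U_i)$ be independent of $V$ and of each other. Choose the law $Q_i$ of the $i$--th pair to maximize $H_{Q_i}(W_i|U_i)-D(Q_i\|P_{XU}^\ell)/\theta_i$, where $\theta_i=\lambda/(k-i+1)$. By Lemma 1(c), the maximum is $\ell h_{\theta_i}(X|U)$. As $n\to\infty$, the first two terms on the right therefore tend together to $\ell\sum_{j\le k}h_{\lambda/j}(X|U)$. Letting $m\to\infty$ and then $\ell\to\infty$ proves the converse.

For the direct part, only the sub--block code in the proof of Theorem 3 changes. For each $u^d$, use a Shannon code for the equal mixture of the uniform distribution on $\calX^d$ and the $K$ distributions proportional to $P_{XU}^d(x^d,u^d)^{1/(1+\theta)}$, where $\theta=\lambda,\ldots,\lambda/K$. If $u^d$ has probability zero, use the uniform distribution alone. For these values of $\theta$,
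\[
\Ex\,2^{\theta l}\le[2(K+1)]^\theta\,2^{\theta dh_\theta(X|U)} .
\]
The sub--blocks are independent, so for large $d$, (\ref{arr}) holds with $h_\theta(X|U)$ in place of $h_\theta$. Storing the unfinished sub--block of side information changes only the constant $c$. Given $u^n$, the prefix code used for each sub--block is known, and so (\ref{queue}) again shows that the encoder is IL. The case $\sigma=0$ and Steps 2--4 now apply as written. $\Box$

\section{Summary and Conclusion}

We have replaced the single--block R\'enyi bound of \cite{M16} by a family of multi--block bounds that account for the causality of the encoder. Under a constraint on the backlog alone, these bounds determine the least empirical CGF of every individual sequence, within the margin given in (\ref{sandwich}). Under a constraint on the total number of states, they are asymptotically exact for sequences typical for sources satisfying (\ref{mix}), and the required memory is given by (\ref{water}). The same formula, with conditional R\'enyi entropies, holds with side information in the memoryless case.

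Two questions remain open. We have not determined the optimum for an arbitrary sequence when all the states are counted, since the memory needed to model such a sequence may itself grow exponentially with $\ell$. Also, our encoders depend on $\lambda$ and on the statistics of the sequence, and we do not know to what extent this dependence can be removed at the same state exponent.

\begin{thebibliography}{99}
\bibitem{Arikan} E.~Ar\i kan, ``An inequality on guessing and its application to sequential decoding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~42, pp.~99--105, 1996.
\bibitem{Arimoto} S.~Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in {\it Topics in Information Theory}, North--Holland, pp.~41--52, 1977.
\bibitem{Caballero} R.~J.~Caballero, ``Consumption puzzles and precautionary savings,'' {\it J.\ Monetary Economics}, vol.~25, pp.~113--136, 1990.
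\bibitem{Campbell} L.~L.~Campbell, ``A coding theorem and R\'enyi's entropy,'' {\it Information and Control}, vol.~8, pp.~423--429, 1965.
\bibitem{CV} T.~A.~Courtade and S.~Verd\'u, ``Cumulant generating function of codeword lengths in optimal lossless compression,'' {\it Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2014.
\bibitem{Humblet} P.~A.~Humblet, ``Generalization of Huffman coding to minimize the probability of buffer overflow,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~27, pp.~230--232, 1981.
\bibitem{Jelinek} F.~Jelinek, ``Buffer overflow in variable length coding of fixed rate sources,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~14, pp.~490--501, 1968.
\bibitem{LJ} J.~Lee and N.~Jindal, ``Asymptotically optimal policies for hard--deadline scheduling over fading channels,'' arXiv:0906.5397, 2009.
\bibitem{M16} N.~Merhav, ``On empirical cumulant generating functions of code lengths for individual sequences,'' arXiv:1605.01182, 2016.
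\bibitem{M26} N.~Merhav, ``Generalized forms of the Kraft inequality for finite--state encoders,'' arXiv:2601.16594, 2026.
\bibitem{SV} I.~Sason and S.~Verd\'u, ``Improved bounds on lossless source coding and guessing moments via R\'enyi measures,'' arXiv:1801.01265, 2018.
\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable--rate coding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~24, pp.~530--536, 1978.
\end{thebibliography}

\end{document}
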